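\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\um}{\underline m}
\newcommand{\GCV}{\mathrm{GCV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}

\title[Tuning ridge regression out of sample]{The out-of-sample cost of optimally tuning ridge regression under Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bellec and Yang proved that tuning a Tikhonov regularizer costs no more than estimating a bounded number of parameters, when the error is measured on the training design and the noise level $\sigma^2$ is known. We determine the cost for prediction at a new point, in the linear model with Gaussian covariates and Gaussian noise, when the covariance and the noise level are unknown. Let $R^*$ be the test error of the best ridge predictor fitted to all $n$ observations. We construct a predictor, with no parameter left to the user, whose test error is at most $R^*+C(R^*)^2/(n\sigma^2)$ whenever $R^*\le c\sigma^2\sqrt{n/\log n}$. The constants are absolute. No further condition is placed on the dimension, the spectrum or the signal, and the comparison covers the whole regularization path down to interpolation. In particular the regret is $O(\sigma^2/n)$ when $R^*=O(\sigma^2)$. A lower bound shows that the remainder is minimax optimal up to a constant, for each bound on $R^*/\sigma^2$ between $2$ and $c\sqrt{n/\log n}$. The predictor is a linear combination of ridge predictions, with coefficients that depend on the new covariate.
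\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $n$ pairs $(x_i,y_i)\in\R^p\times\R$ and must predict the response $y_{n+1}$ attached to a new covariate $x_{n+1}$. For a tuning parameter $\lambda>0$, ridge regression predicts $x_{n+1}^T\hat\beta_\lambda$, where
\[
\hat\beta_\lambda=\mathop{\rm arg\,min}_{b\in\R^p}\Big(\sum_{i=1}^n(y_i-x_i^Tb)^2+\lambda\|b\|^2\Big).
\]
A Tikhonov penalty $\lambda b^TKb$ with $K$ positive definite reduces to this case upon replacing $x_i$ by $K^{-1/2}x_i$.

\subsection*{Problem statement}
The $n+1$ pairs are independent, and
\begin{equation}\label{model}
y_i=x_i^T\beta+\eps_i,\qquad x_i\sim N(0,\Sigma),\qquad \eps_i\sim N(0,\sigma^2)\ \text{independent of }x_i .
\end{equation}
The vector $\beta$, the positive definite matrix $\Sigma$ and the number $\sigma>0$ are unknown. A predictor $\hat y$ is a measurable function of the training sample and of $x_{n+1}$. Its test error is $R(\hat y)=\E[(y_{n+1}-\hat y)^2]$. Put
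\[
R_\lambda=R(x_{n+1}^T\hat\beta_\lambda),\qquad R^*=\inf_{\lambda>0}R_\lambda\ \ge\ \sigma^2 .
\]
The \emph{regret} of $\hat y$ is $R(\hat y)-R^*$. We ask two questions.
\begin{itemize}
\item Can the regret be of order $\sigma^2/n$, uniformly over the dimension and the covariance?
\item How does the smallest possible regret depend on $R^*$?
\end{itemize}

\subsection*{Ridge filters}
Let $N=n+1$. Let $X\in\R^{N\times p}$ and $y\in\R^N$ contain all $N$ pairs, and let $G=XX^T$. The matrix $G$ is observed, and so is $y$ except for its last entry. We call
\[
T_\lambda=\frac{S_\lambda}{\tr S_\lambda},\qquad\text{where}\quad S_\lambda=(G+\lambda I)^{-1},
\]
a \emph{ridge filter}. We extend it by continuity to $\lambda\in[0,\infty]$, so that $T_\infty=I/N$. Any positive semi-definite matrix $M$ with $M_{NN}>0$ defines a prediction
\begin{equation}\label{prediction}
P(M)=-\frac1{M_{NN}}\sum_{i=1}^nM_{Ni}y_i,\qquad\text{with error}\qquad y_N-P(M)=\frac{e_N^TMy}{e_N^TMe_N}.
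\end{equation}
The classical leave-one-out formula states that $P(T_\lambda)=x_N^T\hat\beta_\lambda$. Finally, set
\[
F(T)=\|Ty\|^2,\qquad \GCV(\lambda)=NF(T_\lambda).
\]
This is the generalized cross-validation criterion \cite{GHW} of the enlarged sample. It involves $y_N$, so it is not observed.

\subsection*{Overview of the literature}
For the in-sample error with known $\sigma$, the problem is well understood. On the per-observation scale used here, Kneip \cite{Kneip} bounded the regret of Mallows' $C_p$ over a family of ordered linear smoothers by a term that can be of order $n^{-1/2}$. Exponential weights and $Q$-aggregation reduce this to $\sigma^2/n$ times a logarithm \cite{LB,CGK,Bellec}. Bellec and Yang \cite{BY} removed the logarithm, and their theorem is our starting point. See \cite{Peng} for recent work on the aggregation of affine estimators. These results rely on an unbiased estimate of the in-sample risk. They do not control the test error, whose geometry is given by the unknown $\Sigma$.

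For random design, one can hold out $k$ observations and use them to aggregate $M$ predictors fitted to the others. Under boundedness assumptions this costs $\log(M)/k$ \cite{Audibert,LR,HRW}. However, the benchmark is then trained on $n-k$ observations. When $p$ is proportional to $n$ this typically costs a further $k/n$, and the sum is at best of order $n^{-1/2}$.

Cross-validation avoids the split. Its asymptotic optimality for ridge regression was shown in \cite{Li} for fixed design and in \cite{HMRT,PWRT} for random design in proportional dimension. Finite-sample guarantees under conditions on the covariates were obtained in \cite{WHS,HX,MS}, and dimension-free approximations of $R_\lambda$ in \cite{CM}. The random design guarantees are obtained by estimating the test error uniformly in $\lambda$. That route cannot go below $n^{-1/2}$, since even $\sigma^2$ cannot be estimated more accurately. We know of no earlier bound of order $1/n$ on the out-of-sample regret that is uniform over the dimension and the covariance.

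\subsection*{Tuning remains cost-free out of sample when $R^*/\sigma^2$ is bounded}
We construct a predictor $\hat y$ such that, in the model \eqref{model},
\[
R(\hat y)-R^*\le C\Big(\frac{R^*}{\sigma^2}\Big)^2\frac{\sigma^2}{n}
\qquad\text{provided that}\qquad \frac{R^*}{\sigma^2}\le c\sqrt{\frac n{\log n}} .
\]
The factor $(R^*/\sigma^2)^2$ has no counterpart in \cite{BY}. We show that it is unavoidable, even when $\Sigma$ and $\sigma$ are known.

The proof uses the invariance of a Gaussian sample under rotations of $\R^N$. This lets us hold $(G,y)$ fixed and replace $e_N$ in \eqref{prediction} by a uniformly random direction. Rotation invariance was the original motivation for GCV \cite{GHW}, and the symmetric treatment of training and test covariates is in the spirit of \cite{FW}. As in \cite{Audibert,BY}, the gain from combining distant candidates pays for the error made in choosing among them. Here we need a combination whose gain is large whenever two filters are far apart, even if they act in the same way on $y$. Lemma~\ref{lem:pair} provides one.

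\subsection*{Notation}
The letters $C,c$ denote positive absolute constants that may change from line to line. Constants with an index are fixed. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|U\|_{L^s}=(\E|U|^s)^{1/s}$. The integral of $f$ against a measure $w$ is $w(f)$.

\section{Construction of the estimator}\label{sec:construction}

All filters are functions of $G$, so they share a basis of eigenvectors. Let $s_1\le\dots\le s_N$ be the eigenvalues of $G$. The eigenvalues $(s_1+\lambda)/(s_i+\lambda)$ of $T_\lambda/\|T_\lambda\|_{op}$ are nondecreasing in $\lambda$. Hence $\|T_\lambda\|_{op}$ is nonincreasing, and the stable rank
\[
\sr(T_\lambda)=\|T_\lambda\|_F^2/\|T_\lambda\|_{op}^2
\]
is nondecreasing, with $\sr(T_\infty)=N$. Since $\tr T_\lambda=1$, we have $\|T_\lambda\|_{op}\le1/\sr(T_\lambda)$. For $m\le N$, let $\lambda(m)$ be the smallest $\lambda\in[0,\infty]$ with $\sr(T_\lambda)\ge m$.

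For filters $T,T'$ with eigenvalues $t_i,t_i'$, define the affinity
\[
A(T,T')=\sum_i\sqrt{t_it_i'}.
\]
For $\gamma\in(0,1)$, let $H_\gamma(T,T')$ be the harmonic mean. Its eigenvalues are $((1-\gamma)/t_i+\gamma/t_i')^{-1}$, or zero if $t_it_i'=0$. Because $G+\lambda I$ is affine in $\lambda$, the harmonic mean of two ridge filters is a positive multiple of a ridge filter lying between them.

We first build a predictor $\hat y^{(m)}$ that competes with all $\lambda\ge\lambda(m)$. We then choose $m$ from the data.

\subsection*{The criterion}
Each filter fills in the missing response with its own prediction:
\[
\tilde F(T)=\big\|T\,(y_1,\dots,y_n,P(T))^T\big\|^2 .
\]
For $0<\lambda<\infty$, the quantity $\tilde F(T_\lambda)$ is the training residual sum of squares of $\hat\beta_\lambda$ divided by $(\lambda\tr S_\lambda)^2$.

\subsection*{Cells and weights}
Start from $\lambda_0=\lambda(m)$. Let $\lambda_k$ be the largest $\lambda\in[\lambda_{k-1},\infty]$ with $A(T_{\lambda_{k-1}},T_\lambda)\ge e^{-1/m}$. Stop at the first $J\ge1$ with $\lambda_J=\infty$. The $k$-th \emph{cell} is $[\lambda_{k-1},\lambda_k]$. For $\omega=(k,\gamma)\in\{1,\dots,J\}\times(0,1)$, let $T_\omega$ be $H_\gamma(T_{\lambda_{k-1}},T_{\lambda_k})$ divided by its trace. As $\gamma$ varies, $T_\omega$ runs through the filters in the interior of the cell. The only exception occurs when $T_{\lambda_0}$ is singular, in which case $T_{(1,\gamma)}=T_0$ for all $\gamma$.

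Let $\eta=\alpha m$, where $\alpha$ is a small absolute constant fixed in the proof of Proposition~\ref{prop:fixed}. Define the probability measure
\begin{equation}\label{weights}
\tilde w(k,d\gamma)\ \propto\ \frac{\tilde F(T_{(k,\gamma)})^{-2\eta}\,d\gamma}{\int_0^1\tilde F(T_{(k,\gamma')})^{-\eta}\,d\gamma'} .
\end{equation}
These are exponential weights, with a prior that is localized within each cell in the manner of \cite{Catoni}.

\subsection*{Combining pairs}
Set
\begin{gather}
M(T,T')=\tfrac58(T+T')-\tfrac14H_{1/2}(T,T'),\notag\\
\hat y^{(m)}=\iint P\big(M(T_\omega,T_{\omega'})\big)\,\tilde w(d\omega)\,\tilde w(d\omega').\label{stageone}
\end{gather}
By \eqref{prediction}, the integrand is a linear combination of three ridge predictions, with coefficients that sum to one.

\subsection*{Choosing $m$}
Let $\um=\sqrt{N\log N}$ and $T^{0}=T_{\lambda(\um)}$. For each $j\ge1$ with $2^{-j}\|T^0\|_{op}\ge1/N$, let $T^j$ be the first filter on the path whose operator norm is $2^{-j}\|T^0\|_{op}$. Here superscripts are indices. There are at most $N$ of these \emph{pilot filters}. Put $m_j=\sr(T^j)$ and
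\begin{equation}\label{final}
\hat\jmath(t)=\min\Big\{j:\tilde F(T^j)\le e^t\min_{i\ge j}\tilde F(T^i)\Big\},
\qquad
\hat y=\int_2^3\hat y^{(m_{\hat\jmath(t)})}\,dt .
\end{equation}
Under the assumptions of the theorems below, all these quantities are almost surely well defined. They use only $G$ and $y_1,\dots,y_n$.

\section{Regret of order $1/n$ out of sample}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,C_1>0$ with the following property. In the model \eqref{model}, let $n\ge2$ and suppose that $R^*\le c_1\sigma^2\sqrt{n/\log n}$. Then the predictor \eqref{final} satisfies
\[
R(\hat y)-R^*\le C_1\frac{(R^*)^2}{n\sigma^2}.
\]
\end{theorem}

Least squares with a single Gaussian covariate has excess test error $\sigma^2/(n-2)$. So if, say, $R^*\le2\sigma^2$, then not knowing the best $\lambda$, the covariance and the noise level costs as much as fitting a bounded number of coefficients. This covers, for large $n$, every sequence of problems in which optimally tuned ridge regression is consistent. Since $R^*\le\sigma^2+\beta^T\Sigma\beta$, it also covers every problem with a bounded signal-to-noise ratio.

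\begin{corollary}[Tikhonov regularizers]
In the model \eqref{model}, suppose that $n\ge2$, that $\beta^T\Sigma\beta\le L\sigma^2$, and that $1+L\le c_1\sqrt{n/\log n}$. Let $K$ be a fixed positive definite matrix, and compute \eqref{final} from $G=XK^{-1}X^T$. Then, for every $\lambda>0$, the test error of $\hat y$ exceeds that of the Tikhonov estimator with penalty $\lambda b^TKb$ by at most $C_1(1+L)^2\sigma^2/n$.
\end{corollary}

The main step towards Theorem~\ref{thm:main} needs neither a linear model nor independent observations.

\begin{theorem}\label{thm:rotation}
Suppose that $(OX,Oy)$ has the same law as $(X,y)$ for every orthogonal $N\times N$ matrix $O$, and that $T_0y\neq0$ almost surely. There is an absolute constant $C_2$ such that, for $\max(C_2,\log N)\le m\le N$,
\[
R(\hat y^{(m)})\le\Big(1+\frac{C_2}m\Big)\,\E\Big[\min_{\lambda\ge\lambda(m)}\GCV(\lambda)\Big].
\]
\end{theorem}

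The minimum is inside the expectation, and it is computed with knowledge of the response to be predicted.

The results have two limitations. First, the coefficients of the combination depend on $x_{n+1}$, so $\hat y$ is not a linear function of the new covariate. We make no claim about the predictor that simply minimizes GCV. Second, rotation invariance is essential to the proof, which does not cover general non-Gaussian covariates. We have also made no attempt to optimize the constants.

\section{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let $n\ge8$, $2\le\tau\le n$ and $\sigma>0$. There exist $p<n$ and a covariance $\Sigma$ such that, in the model \eqref{model}, $R^*\le\tau\sigma^2$ for all $\beta$ and every predictor satisfies
\[
\sup_{\beta\in\R^p}\big(R(\hat y)-R^*\big)\ge c_2\frac{\tau^2\sigma^2}n .
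\]
The predictor is allowed to depend on $\Sigma$ and $\sigma$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this gives
\[
\inf_{\hat y}\ \sup_{(p,\Sigma,\beta,\sigma):\,R^*\le\tau\sigma^2}\ \frac{R(\hat y)-R^*}{\sigma^2}\ \asymp\ \frac{\tau^2}n
\qquad\text{for }2\le\tau\le c_1\sqrt{n/\log n}.
\]
The single predictor \eqref{final} attains this rate for all such $\tau$. In the example behind the lower bound, strong directions use up all but about $n/\tau$ degrees of freedom. This explains one factor $\tau$. The tuning error then acts as extra noise in the fit of the strong directions, which multiplies it by a second factor $\tau$.

\section{Proofs}

\subsection{Reduction to a random direction}
Replace $(X,y)$ by $(OX,Oy)$, where $O$ is an independent Haar orthogonal matrix. No test error changes. The cells depend only on the eigenvalues of $G$, and each filter $T$ becomes $OTO^T$. We may therefore keep $(G,y)$ and replace $e_N$ by $u=O^Te_N$, which is uniform on the sphere and independent of $(G,y)$.

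Write $u=g/\|g\|$ with $g\sim N(0,I_N)$. The error \eqref{prediction} becomes $\|g\|\rho_M$, and the criterion takes a simple form:
\[
\rho_M=\frac{g^TMy}{g^TMg},\qquad \tilde F(T)=\|T(y-\rho_Tg)\|^2 .
\]
Similarly, write the errors of $\hat y^{(m)}$ and $\hat y$ as $\|g\|\hat\rho^{(m)}$ and $\|g\|\hat\rho$. Each error $\|g\|\rho$ depends on $g$ only through $u$, and $\E\|g\|^{-2}=1/(N-2)$. Thus, given $(G,y)$,
\begin{equation}\label{scale}
\E[(\|g\|\rho)^2]=(N-2)\,\E[\rho^2].
\end{equation}

We also record a lower bound for a single ridge filter. Let $T=T_\lambda$ and $v=Ty$. The measure with density $(u^Tv)^2$ on the sphere has mass $\|v\|^2/N$. After normalization, it gives $u^TTu$ the mean $(1+2v^TTv/\|v\|^2)/(N+2)$. Jensen's inequality for $x\mapsto x^{-2}$ then yields
\begin{equation}\label{ridgelower}
R_\lambda\ge\E\Big[\frac{\GCV(\lambda)}{(1+2\|T_\lambda\|_{op})^2}\Big]\ge\frac19\,\E[\GCV(\lambda)].
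\end{equation}

Until the end of Section~\ref{sec:choice}, the pair $(G,y)$ is fixed with $T_0y\ne0$, and expectations refer to $g$ only. We assume that $\alpha\le1/4800$, that $m\ge\log N$, and that $m$ exceeds a constant depending only on $\alpha$. Until $\alpha$ is fixed, constants written $C,c$ do not depend on it.

\subsection{Deterministic inequalities}
For two filters, put $v=Ty$, $v'=T'y$ and, with $0/0=0$,
\[
\Delta(T,T')=\sum_i\frac{(t_i-t_i')^2}{t_i+t_i'},\qquad
d(T,T')^2=\frac{\|v-v'\|^2}{(\|v\|+\|v'\|)^2}+\Delta(T,T').
\]
Then $\Delta\le2$, $d^2\le3$ and $2(1-A)\le\Delta\le4(1-A)$. Our first lemma plays the role of the metric inequality for ordered smoothers in \cite{BY}.

\begin{lemma}[Ordering]\label{lem:order}
If $\lambda\le\lambda'\le\lambda''$, then $A(T_\lambda,T_{\lambda''})\le A(T_\lambda,T_{\lambda'})A(T_{\lambda'},T_{\lambda''})$. Moreover:
\begin{enumerate}
\item[(i)] $J\le m^2$.
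\item[(ii)] If $T,T'$ lie in cells $k,k'$, then $m\Delta(T,T')\ge\min(|k-k'|-1,m)$.
\item[(iii)] If $T,T'$ lie in the same cell, then $\Delta(T,T')\le4/m$ and $1-2/m\le\tr H_\gamma(T,T')\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\lambda<\lambda'<\lambda''$. Call the eigenvalues of the three filters $t_i,t_i',t_i''$. The sequence $\sqrt{t_i/t_i'}$ is nonincreasing and $\sqrt{t_i''/t_i'}$ is nondecreasing. Their covariance under the probability vector $(t_i')$ is therefore nonpositive. This is the first claim.

By continuity, the endpoints of every cell but the last have affinity exactly $e^{-1/m}$. Also $A\le1$. Hence $N^{-1/2}\le A(T_{\lambda_0},I/N)\le e^{-(J-1)/m}$, which gives $J\le1+\frac m2\log N\le m^2$.

In the same way, $A(T,T')\le e^{-(|k-k'|-1)/m}$ in (ii). The claim follows from $2(1-e^{-x})\ge\min(x,1)$ for $x\ge0$.

In (iii), $A(T,T')\ge e^{-1/m}$, which bounds $\Delta$. For $a,b\ge0$, the difference between the weighted arithmetic and harmonic means is
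\[
0\le\frac{(a-b)^2}{a/(1-\gamma)+b/\gamma}\le(\sqrt a-\sqrt b)^2 .
\]
Summing over the eigenvalues gives $0\le1-\tr H_\gamma\le2(1-A)\le2/m$.
\end{proof}

\begin{lemma}[Gain from a pair]\label{lem:pair}
Let $T,T'$ be filters of stable rank at least $m$. Let $M=M(T,T')$, $\bar M=M/\tr M$ and $d=d(T,T')$. Then $0\preceq\bar M\preceq(2/m)I$, and
\[
\|\bar My\|^2\le\frac{F(T)+F(T')}2\Big(1-\frac{d^2}{16}\Big),\qquad
\|\bar My-v\|\le Cd\,\max(\|v\|,\|v'\|).
\]
\end{lemma}

\begin{proof}
If $a,b$ are corresponding eigenvalues of $T,T'$, that of $M$ is
\[
\mu=\frac{a+b}2+\frac{(a-b)^2}{8(a+b)} .
\]
Hence $\tr M=1+\Delta/8$, $\ 0\le\mu\le\frac58(a+b)$ and $|\mu-a|\le\frac58|a-b|$. This proves the first and last claims. Expanding the square gives $\mu^2\le\frac12(a^2+b^2)-\frac7{64}(a-b)^2$. Since $(1+\Delta/8)^{-2}\le1-\Delta/8$ for $\Delta\le2$,
\[
\|\bar My\|^2\le\frac{F(T)+F(T')}2\Big(1-\frac7{32}\frac{\|v-v'\|^2}{(\|v\|+\|v'\|)^2}\Big)\Big(1-\frac\Delta8\Big).
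\]
Conclude with $(1-x)(1-x')\le1-(x+x')/2$ for $x,x'\in[0,1]$.
\end{proof}

Write $F_\omega=F(T_\omega)$ and $d(\omega,\omega')=d(T_\omega,T_{\omega'})$. We claim that
\begin{equation}\label{cover}
0<\inf_\omega F_\omega\le e^{4/m}\min_{\lambda\ge\lambda(m)}F(T_\lambda).
\end{equation}
Positivity follows from $T_0y\neq0$ and compactness of the path. For the upper bound, only the exceptional first cell needs an argument. There $T_0$ is the normalized projection onto $\ker G$, and $T_0\preceq A(T_0,T_\lambda)^{-2}T_\lambda\preceq e^{2/m}T_\lambda$. This suffices because the filters commute.

The weights do not change when $y$ is rescaled, so we assume that $\inf_\omega F_\omega=1$. Let $w$ be the measure \eqref{weights} with $F$ in place of $\tilde F$. It does not depend on $g$. Let $\pi_k$ be the probability measure on cell $k$ with density in $\gamma$ proportional to $F_{(k,\gamma)}^{-\eta}$. For $\omega$ in cell $k$, set
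\[
e(\omega)=\int d(\omega,\omega')\,\pi_k(d\omega'),\qquad\text{and let}\qquad V=(w\otimes w)(d^2).
\]

\begin{lemma}[The ideal weights]\label{lem:weights}
We have $w(e^2)\le C/\eta$ and $w(F)\le1+V/96+C(\alpha)/m$.
\end{lemma}

\begin{proof}
\emph{Within a cell.} Fix $k$ and let $f_k=\inf_\gamma F_{(k,\gamma)}$. The function
\[
L(\gamma)=\log\|H_\gamma(T_{\lambda_{k-1}},T_{\lambda_k})y\|^2
\]
is convex, being the logarithm of a sum of log-convex functions. It extends continuously to $[0,1]$. By Lemma~\ref{lem:order}(iii), $L(\gamma)\le\log F_{(k,\gamma)}\le L(\gamma)+5/m$.

Let $I(s)=\int_0^1e^{-s\eta(L-\min L)}d\gamma$. For $0<s'<s$, contract $[0,1]$ by the factor $s'/s$ towards a minimizer of $L$. Convexity gives $I(s)\le I(s')\le(s/s')I(s)$. So the integrals $\int_0^1(F_{(k,\gamma)}/f_k)^{-s\eta}d\gamma$, for $s\in[1/2,2]$, agree up to absolute factors.

This has two consequences. First, $(F/f_k)^{\eta/2}$ has bounded mean under $\pi_k$ and under $w(\cdot\mid k)$. By Jensen's inequality,
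\begin{equation}\label{incell}
\pi_k(F)\le(1+C/\eta)f_k,\qquad w(F\mid k)\le(1+C/\eta)f_k .
\end{equation}
Second, the unnormalized mass of cell $k$ is of order $f_k^{-\eta}$. Since $\min_kf_k=1$, the mass $w_k$ of the cell satisfies
\begin{equation}\label{mass}
w_k\le Cf_k^{-\eta}.
\end{equation}

For $\omega,\omega'$ in cell $k$, the matrix $H_{1/2}(T_\omega,T_{\omega'})$ is a multiple of some $T_{\omega''}$ in that cell, and its trace is at least $1-2/m$. It is dominated by $(T_\omega+T_{\omega'})/2$. Therefore
\[
(1-2/m)^2f_k\le\tfrac12(F_\omega+F_{\omega'})-\tfrac14\|T_\omega y-T_{\omega'}y\|^2 .
\]
It follows that $d(\omega,\omega')^2\le C(F_\omega/f_k+F_{\omega'}/f_k-2+1/m)$. With \eqref{incell}, this proves $w(e^2)\le C/\eta$.

\emph{Across cells.} By \eqref{incell} and \eqref{mass}, $w(F)\le(1+C/\eta)\sum_kw_k^{1-1/\eta}$. For any $k'$ we have $\sum_k(1+|k-k'|)^{-2}\le3$. H\"older's inequality gives, for $\eta\ge3$,
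\[
\sum_kw_k^{1-1/\eta}\le3^{1/\eta}\sum_kw_k(1+|k-k'|)^{3/\eta}.
\]
Average over $k'$ with weights $w_{k'}$. As $J\le m^2$ and $m$ is large, $(3/\eta)\log J\le1$. Using $e^x\le1+2x$ on $[0,1]$, we get
\[
w(F)\le1+\frac C\eta+\frac{12}\eta\sum_{k,k'}w_kw_{k'}\log(1+|k-k'|).
\]
For every $\epsilon>0$ there is $C(\epsilon)$ such that $\log(1+j)\le\epsilon\min(j-1,m)+C(\epsilon)$ for all $0\le j\le m^2$. By Lemma~\ref{lem:order}(ii), the double sum is at most $\epsilon mV+C(\epsilon)$. Take $\epsilon=\alpha/1152$.
\end{proof}

\subsection{Stability of the weights}
We use freely that all moments of a Gaussian polynomial of bounded degree are comparable.

\begin{lemma}[Quadratic forms]\label{lem:quadratic}
Let $0\preceq M\preceq(2/m)I$ with $\tr M=1$, and let $Q=g^TMg$. Then $\|1/Q\|_{L^s}\le2$ for $s\le m/10$, and $\|Q-1\|_{L^2}\le2/\sqrt m$. Moreover,
\[
\E[\rho_M^2]\le(1+C/m)\|My\|^2,\qquad\|\rho_M-g^TMy\|_{L^8}\le C\|My\|/\sqrt m .
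\]
\end{lemma}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. The vector of eigenvalues of $M$ is a convex combination of vectors that are uniform on $k$ coordinates. For an integer $s\le k/4$, Jensen's inequality gives
\[
\E Q^{-s}\le\E(k/\chi^2_k)^s=\prod_{j=1}^s\frac k{k-2j}\le2^s .
\]
Also $\E(Q-1)^2=2\tr M^2\le4/m$. The $L^8$ bound follows from H\"older's inequality. Finally, write
\[
Q^{-2}=1-2(Q-1)+(Q-1)^2(1+2Q)Q^{-2},
\]
multiply by $(g^Tv)^2$ with $v=My$, and take expectations. The middle term contributes $-4v^TMv\le0$. The last contributes at most $C\|v\|^2/m$.
\end{proof}

\begin{lemma}[The observed criterion]\label{lem:criterion}
Let $T,T'$ be filters of stable rank at least $m$, and let $\phi_T=\log(F(T)/\tilde F(T))$. Then
\begin{gather*}
\E e^{m|\phi_T|/100}\le C,\qquad\|\phi_T\|_{L^8}\le C\|T\|_{op},\\
m\|\phi_T-\phi_{T'}\|_{L^8}\le C\big(d(T,T')+m^{-1/2}\big).
\end{gather*}
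\end{lemma}

\begin{proof}
Let $\hat v=v/\|v\|$, $a=g^T\hat v$, $b=g^TT\hat v$, $Q=g^TTg$ and $Q_2=\|Tg\|^2$. Note that $Q_2\le\|T\|_{op}Q$. Expanding the square gives
\[
\tilde F/F=1-x,\qquad x=2ab/Q-a^2Q_2/Q^2 .
\]
Hence $\tilde F/F\le1+(2a^2+m^2b^2)/(mQ)$. In the other direction, $\tilde F$ is at least the squared distance from $v$ to the line spanned by $Tg$. This gives
\[
F/\tilde F\le1+\frac{b^2}{g^TBg},\qquad B=T(I-\hat v\hat v^T)T .
\]
Here $\|B\|_{op}\le\|T\|_{op}^2$, and $\tr B\ge(m-1)\|T\|_{op}^2$ by the stable rank assumption.

Both ratios are thus bounded by an expression $1+U/(mQ')$. In it, $Q'$ is a quadratic form as in Lemma~\ref{lem:quadratic}, and $U$ is a sum of at most three squares of centered Gaussian variables of variance at most one. For $s=m/100$,
\[
\Big(1+\frac U{mQ'}\Big)^s\le\Big(1+\frac{4U}m\Big)^s\max\Big(1,\frac1{4Q'}\Big)^s\le e^{U/25}\big(1+(4Q')^{-s}\big).
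\]
Both factors on the right are bounded in $L^2$. This proves the first claim.

By H\"older's inequality, $\|x\|_{L^{32}}\le C\|T\|_{op}$. Also $|\phi_T-x|\le x^2\max(1,F/\tilde F)$, so $\|\phi_T-x\|_{L^8}\le C\|T\|_{op}^2$. This proves the second claim.

We have $\|Q_2-\tr T^2\|_{L^2}\le Cm^{-3/2}$, and Lemma~\ref{lem:quadratic} lets us replace $Q$ by $1$. Therefore
\[
\big\|m\phi_T-\big(2a\cdot mb-a^2\,m\tr T^2\big)\big\|_{L^8}\le Cm^{-1/2}.
\]
The expression in parentheses depends on $T$ through $\hat v$, $mT\hat v$ and $m\tr T^2$, each of norm at most one. It remains to show that each moves by at most $Cd$ when $T$ is replaced by $T'$. Assume $\|v\|\ge\|v'\|$, so that $\|v-v'\|\le2d\|v\|$. Then $\|\hat v-\hat v'\|\le4d$. Since the filters commute, $Tv-T'v'=(T+T')(v-v')$, which gives $m\|T\hat v-T'\hat v'\|\le6d$. Finally, $m|\tr T^2-\tr T'^2|\le2\sum_i|t_i-t_i'|\le2\sqrt{2\Delta}$.
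\end{proof}

\begin{proposition}\label{prop:fixed}
For a suitable absolute constant $\alpha$,
\[
\E[(\hat\rho^{(m)})^2]\le\Big(1+\frac Cm\Big)\min_{\lambda\ge\lambda(m)}F(T_\lambda),
\qquad
\|(\hat\rho^{(m)})^2\|_{L^2}\le C\min_{\lambda\ge\lambda(m)}F(T_\lambda).
\]
\end{proposition}

\begin{proof}
By \eqref{cover}, it suffices to prove both bounds with the minimum replaced by $\inf_\omega F_\omega=1$.

Let $\xi_\omega=\eta\phi_{T_\omega}$. By \eqref{weights}, $\tilde w$ is proportional to $e^\zeta w$, where
\[
\zeta_\omega=2\xi_\omega-\log\pi_k(e^\xi)=\xi_\omega-\log\pi_k(e^{\xi-\xi_\omega})
\]
for $\omega$ in cell $k$. Since $\alpha\le1/4800$, Lemma~\ref{lem:criterion} gives $\E e^{48|\xi_\omega|}\le C$. Since $e^{|\zeta_\omega|}\le e^{2|\xi_\omega|}\pi_k(e^{|\xi|})$, we get $\|e^{|\zeta_\omega|}\|_{L^{16}}\le C$. The inequality $|\log\pi_k(e^f)|\le\pi_k(|f|e^{|f|})$ and the same lemma give
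\begin{equation}\label{zeta}
\|\zeta_\omega-\xi_\omega\|_{L^4}\le C\alpha\big(e(\omega)+m^{-1/2}\big).
\end{equation}

For a pair $(\omega_1,\omega_2)$, put $\Xi=\zeta_{\omega_1}+\zeta_{\omega_2}$ and $Y=\rho_{\bar M}^2$, with $\bar M$ as in Lemma~\ref{lem:pair}. Then $\|e^{|\Xi|}\|_{L^8}\le C$. Let $W=w\otimes w$ and $\tilde W=\tilde w\otimes\tilde w$. By \eqref{stageone} and Jensen's inequality,
\[
(\hat\rho^{(m)})^2\le\tilde W(Y)=W(e^\Xi Y)/W(e^\Xi).
\]
Lemmas~\ref{lem:pair} and~\ref{lem:quadratic}, together with $F_\omega\ge1$, give
\begin{equation}\label{ideal}
\E W(Y)\le(1+C/m)\big(w(F)-V/16\big).
\end{equation}

We now compare $\tilde W(Y)$ with $W(Y)$. Let $\Xi',Y'$ refer to a second pair $(\omega_3,\omega_4)$. Then
\[
\tilde W(Y)-W(Y)=\frac{(W\otimes W)\big((e^\Xi-e^{\Xi'})(Y-Y')\big)}{2W(e^\Xi)} .
\]
Use $1/W(e^\Xi)\le W(e^{-\Xi})$ and $|e^\Xi-e^{\Xi'}|\le|\Xi-\Xi'|(e^\Xi+e^{\Xi'})$. The measure $W$ is not random, so Fubini's theorem and H\"older's inequality give
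\begin{equation}\label{covariance}
\E|\tilde W(Y)-W(Y)|\le C\,(W\otimes W)\big(\|\Xi-\Xi'\|_{L^4}\|Y-Y'\|_{L^4}\big).
\end{equation}
Put $\bar F=\max_{i\le4}F_{\omega_i}$ and
\[
\mathcal D=m^{-1/2}+\sum_{i\le4}e(\omega_i)+\sum_{i<j\le4}d(\omega_i,\omega_j).
\]
By \eqref{zeta} and Lemma~\ref{lem:criterion}, $\|\Xi-\Xi'\|_{L^4}\le C\alpha\mathcal D$. By Lemma~\ref{lem:pair}, the vectors $\bar My$ of the two pairs have norm at most $\bar F^{1/2}$, and their distance is at most $C\bar F^{1/2}\mathcal D$. Lemma~\ref{lem:quadratic} then gives $\|Y-Y'\|_{L^4}\le C\bar F\mathcal D$.

As $\mathcal D$ is bounded, $\bar F\mathcal D^2\le\mathcal D^2+C\sum_i(F_{\omega_i}-1)$. By the first part of Lemma~\ref{lem:weights}, the right-hand side of \eqref{covariance} is at most
\[
C_3\,\alpha\big(V+w(F)-1+1/\eta\big),
\]
where $C_3$ does not depend on $\alpha$. Fix $\alpha=\min(1/4800,\,1/(32C_3))$. Adding \eqref{ideal}, we obtain for large $m$
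\[
\E\tilde W(Y)\le1+3\big(w(F)-1\big)-V/32+C/m .
\]
By the second part of Lemma~\ref{lem:weights}, this is at most $1+C/m$.

For the second claim, $\tilde W(Y)\le W(e^{-\Xi})W(e^\Xi Y)$. Hence
\[
\|\tilde W(Y)\|_{L^2}\le C\,W(\|Y\|_{L^4})\le C\,w(F)\le C. \qedhere
\]
\end{proof}

\subsection{The choice of $m$}\label{sec:choice}
Let $N$ exceed a large absolute constant. Write $F_j=F(T^j)$ and $F_\circ=\min_{\lambda\ge\lambda(\um)}F(T_\lambda)$.

\begin{proposition}\label{prop:choice}
There is an index $j_*$, depending only on $(G,y)$, such that $F_{j_*}\le4e^4F_\circ$ and
$\E[\hat\rho^2]\le(1+C/m_{j_*})F_\circ$.
\end{proposition}

\begin{proof}
Let $\Lambda_j=\log(F_j/\min_{i\ge j}F_i)$, and define $\tilde\Lambda_j$ in the same way from $\tilde F$. Then $\hat\jmath(t)$ is the first index with $\tilde\Lambda_j\le t$. Let $j(t)$ be the first index with $\Lambda_j\le t$, and let $j_*=j(4)$.

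Let $T_\circ$ be a filter attaining $F_\circ$, and let $T^{i_\circ}$ be the last pilot filter at or before it. Then $T^{i_\circ}\preceq2T_\circ$, so $F_{i_\circ}\le4F_\circ$. Hence $j_*\le j(t)\le i_\circ$ for $t\in[2,3]$. The index $j(t)$ never comes after a minimizer of $F_i$, and $\hat\jmath(t)$ never comes after a minimizer of $\tilde F(T^i)$. With $\epsilon_i=|\phi_{T^i}|$, it follows that $F_{j_*}\le4e^4F_\circ$ and
\begin{equation}\label{selected}
F_{\hat\jmath(t)}\le4\exp\big(3+\epsilon_{\hat\jmath(t)}+\epsilon_{i_\circ}\big)F_\circ .
\end{equation}

Put $Y_j=(\hat\rho^{(m_j)})^2$. By Proposition~\ref{prop:fixed}, $\E Y_{j(t)}\le(1+C/m_{j_*})F_\circ$ for $t\in[2,3]$, and $\|Y_j\|_{L^2}\le CF_j$ for all $j$. By Jensen's inequality, it remains to show that
\begin{equation}\label{switch}
\int_2^3\E\big[Y_{\hat\jmath(t)}\mathbf 1\{\hat\jmath(t)\ne j(t)\}\big]\,dt\le CF_\circ/m_{j_*}.
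\end{equation}

Let $\mathcal A=\{\max_i\epsilon_i\le1/2\}$. Lemma~\ref{lem:criterion} gives $\Prob(\mathcal A^c)\le CNe^{-\um/200}$. By \eqref{selected} and H\"older's inequality, the contribution of $\mathcal A^c$ to \eqref{switch} is at most
\[
CF_\circ\sum_j\E\big[(Y_j/F_j)e^{\epsilon_j+\epsilon_{i_\circ}}\mathbf 1_{\mathcal A^c}\big]\le CF_\circ N\,\Prob(\mathcal A^c)^{1/4}\le CF_\circ/N .
\]

Next, $|\tilde\Lambda_i-\Lambda_i|\le\theta_i$, where $\theta_i=2\sum_{l\ge i}\epsilon_l$. The operator norms of the pilot filters decrease geometrically, so Lemma~\ref{lem:criterion} gives $\|\theta_i\|_{L^4}\le C\|T^i\|_{op}$.

Suppose that $\mathcal A$ holds and $\hat\jmath(t)\ne j(t)$. Let $i$ be the largest index at most $\hat\jmath(t)$ for which exactly one of $\Lambda_i\le t$ and $\tilde\Lambda_i\le t$ holds. Then $\theta_i\ge|\Lambda_i-t|$. Also $i\ge j_*$, because $\Lambda_l>4$ and $\tilde\Lambda_l>3$ for $l<j_*$. The index $\hat\jmath(t)$ is either $i$ or the first $l>i$ with $\Lambda_l\le t$. So, given $(i,t)$, it takes one of two non-random values. By \eqref{selected}, only values with $F_j\le4e^4F_\circ$ can occur.

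By the Cauchy--Schwarz and Markov inequalities, the contribution of $\mathcal A$ to \eqref{switch} is at most
\begin{align*}
CF_\circ\sum_{i\ge j_*}\int_2^3\Prob(\theta_i\ge|\Lambda_i-t|)^{1/2}dt
&\le CF_\circ\sum_{i\ge j_*}\int_\R\min\Big(1,\frac{\|\theta_i\|_{L^4}^2}{t^2}\Big)dt\\
&\le CF_\circ\|T^{j_*}\|_{op}.
\end{align*}
Since $\|T^{j_*}\|_{op}\le1/m_{j_*}$, this proves \eqref{switch}.
\end{proof}

\subsection{The spectrum of a Gaussian design}
We return to the model \eqref{model}. Rotating $\R^p$, assume $\Sigma=\mathrm{diag}(\mu_1,\dots,\mu_p)$. Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian columns $z_j$. For $\kappa>0$, define
\[
D=\Sigma(\Sigma+\kappa I)^{-1}=\mathrm{diag}(\delta_j),\qquad\ell(\kappa)=\kappa(N-\tr D).
\]
Then $\ell$ is convex, $\ell(0+)=0$ and $\ell'(\kappa)=N-\tr D^2$. For $\lambda>0$, let $\kappa_\lambda$ be the unique solution of $\ell(\kappa)=\lambda$. This is the usual effective regularization; see for instance \cite{CM}. Put $\nu_\lambda=\ell'(\kappa_\lambda)$. It is positive and continuous in $\lambda$, and it increases to $N$.

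We use Gordon's inequality \cite{Gordon} in the form of \cite[Theorem 3]{TOH}. Let $g\in\R^p$ and $h\in\R^N$ now be independent standard Gaussian vectors. If $u,b$ range over compact sets and $\psi$ is continuous, then for all $x$,
\begin{multline*}
\Prob\Big(\min_u\max_b\,[u^TZb+\psi(u,b)]<x\Big)\\
\le2\,\Prob\Big(\min_u\max_b\,[\,\|u\|g^Tb+\|b\|h^Tu+\psi(u,b)]\le x\Big).
\end{multline*}
The same holds with $\min_b\max_u$ on both sides. We call the quantity in the second probability the auxiliary value. When a variable is unconstrained, we apply the inequality on balls and let the radii tend to infinity, first for the inner variable.

\begin{lemma}\label{lem:gordon}
Let $\kappa>0$ satisfy $\tr D^2\le N$, let $0<t\le N$, and let $\lambda>0$. Each of the following holds with probability at least $1-CNe^{-ct^2/N}$.
\begin{enumerate}
\item[(i)] $s_1\ge-\ell(\kappa)-\kappa t$. If $\lambda\ge\ell(\kappa)+\kappa t$, then also $\tr S_\lambda\le2/\kappa$.
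\item[(ii)] If $\lambda\le\ell(\kappa)-\kappa t$, then $\tr S_\lambda\ge1/(2\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality, with probability at least $1-Ce^{-ct^2/N}$,
\begin{equation}\label{bernstein}
|g^TDg-\tr D|\le t/3,\qquad\big|\|h\|^2-N\big|\le t/3,\qquad h_1^2\le t/6 .
\end{equation}
Note also that $(\Sigma^{-1}+I/\kappa)^{-1}=\kappa D$.

(i) The smallest eigenvalue of $G-\frac{\kappa N}2e_1e_1^T$ equals
\[
\min_{\|u\|=1}\max_b\Big[2u^TZb-b^T\Sigma^{-1}b-\tfrac{\kappa N}2u_1^2\Big].
\]
In the auxiliary problem, use $2\|b\|h^Tu\ge-\|b\|^2/\kappa-\kappa(h^Tu)^2$ and take $b=\kappa Dg$. The Gram matrix of $h$ and $\sqrt{N/2}\,e_1$ shows that $(h^Tu)^2+\frac N2u_1^2\le\max(\|h\|^2,N)+h_1^2$. Under \eqref{bernstein}, the auxiliary value is therefore at least
\[
\kappa\big(g^TDg-\max(\|h\|^2,N)-h_1^2\big)>-\ell(\kappa)-\kappa t .
\]
So $G+(\ell(\kappa)+\kappa t)I\succeq\frac{\kappa N}2e_1e_1^T$ with probability at least $1-Ce^{-ct^2/N}$. This bounds $s_1$. If $\lambda\ge\ell(\kappa)+\kappa t$, testing against $S_\lambda e_1$ gives $(S_\lambda)_{11}\le2/(\kappa N)$. A union bound over the diagonal entries proves (i).

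(ii) We have
\[
(S_\lambda)_{11}=\min_b\max_u\big[2u^TZb+b^T\Sigma^{-1}b+2u_1-\lambda\|u\|^2\big].
\]
In the auxiliary problem, use $2\|u\|g^Tb+b^T\Sigma^{-1}b\ge-\|b\|^2/\kappa-\kappa\|u\|^2g^TDg$. Under \eqref{bernstein}, $\lambda+\kappa g^TDg\le\kappa N'$ with $N'=N-2t/3$. Maximizing over $u$ and writing $r=\|b\|$, we find that the auxiliary value is at least
\[
\min_{r\ge0}\frac{\|rh+e_1\|^2-N'r^2}{\kappa N'}\ge\frac1{\kappa N'}\Big(1-\frac{h_1^2}{\|h\|^2-N'}\Big)>\frac1{2\kappa N}.
\]
A union bound over the diagonal entries proves (ii).
\end{proof}

Given $\lambda>0$, write $\kappa=\kappa_\lambda$ and $\nu=\nu_\lambda$, and evaluate $\delta_j$ at this $\kappa$. Call a positive definite matrix $S$ \emph{regular} if
\[
\|S\|_{op}\le\frac{40}{\kappa\nu},\qquad\frac1{4\kappa}\le\tr S\le\frac3\kappa,\qquad\tr S^2\ge\frac1{2048\,\kappa^2\nu}.
\]
If $S_\lambda$ is regular then, for an absolute constant $c_0$,
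\begin{equation}\label{regular}
\sr(T_\lambda)\ge c_0\nu_\lambda,\qquad\|T_\lambda\|_F^2\ge c_0/\nu_\lambda .
\end{equation}
Let $S_{(j)}=(G-\mu_jz_jz_j^T+\lambda I)^{-1}$, which is independent of $z_j$.

\begin{lemma}\label{lem:regular}
There is an absolute constant $C_4\ge\max(8,1/c_0)$ such that, if $\nu_\lambda\ge C_4\um$, each of $S_\lambda,S_{(1)},\dots,S_{(p)}$ is regular with probability at least $1-N^{-20}$.
\end{lemma}

\begin{proof}
We have $\nu=\lambda/\kappa+\sum_j\delta_j(1-\delta_j)$. Replacing $\kappa$ by $a\kappa$ changes $\delta_j^2$ by at most $2|a-1|\delta_j(1-\delta_j)/\min(a,1)$. Hence $\ell'(4\kappa/5)\ge\nu/2$, and $\nu\le\ell'(a\kappa)\le(2a-1)\nu$ for $a\ge1$. Integrating gives
\[
\ell(4\kappa/5)\le\lambda-\kappa\nu/10,\qquad\ell(2\kappa)\ge\lambda+\kappa\nu,\qquad\ell(16\kappa)\le\lambda+240\kappa\nu .
\]

Apply Lemma~\ref{lem:gordon}(i) at $4\kappa/5$ with $t=\nu/16$. This gives the two upper bounds for $S_\lambda$. Deleting one column raises $\ell(4\kappa/5)$ by at most $\kappa\le\kappa\nu/40$, so the same argument gives them for $S_{(j)}$.

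Part (ii) at $2\kappa$ with $t=\nu/2$ gives $\tr S_\lambda\ge1/(4\kappa)$. Part (i) at $16\kappa$ with $t=\nu$ gives $\tr S_{\lambda'}\le1/(8\kappa)$ for $\lambda'=\lambda+256\kappa\nu$. Therefore
\[
\tr S_\lambda^2\ge\frac{\tr S_\lambda-\tr S_{\lambda'}}{\lambda'-\lambda}\ge\frac1{2048\,\kappa^2\nu}.
\]
The two lower bounds pass to $S_{(j)}\succeq S_\lambda$. The failure probability is at most $CNe^{-c\nu^2/N}$, which is below $N^{-20}$ if $C_4$ is large.
\end{proof}

Let $\Gamma=NF_\circ=\min_{\lambda'\ge\lambda(\um)}\GCV(\lambda')$.

\begin{lemma}[Moments of GCV]\label{lem:moments}
Suppose that $\nu_\lambda\ge C_4\um$, and let $B=\sigma^2+\sum_j\mu_j\beta_j^2(1-\delta_j)^2$.
\begin{enumerate}
\item[(i)] $R_\lambda\ge cNB/\nu$.
\item[(ii)] There is an event $\mathcal E_1$ of probability at least $1-3N^{-19}$ on which $S_\lambda$ is regular, and such that $\|\GCV(\lambda)\mathbf 1_{\mathcal E_1}\|_{L^2}\le CNB/\nu$.
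\item[(iii)] $\|\Gamma\|_{L^2}\le CN^7B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_\lambda$, $T=T_\lambda$ and $q_j=z_j^TS_{(j)}z_j$. The Sherman--Morrison formula gives $Sz_j=S_{(j)}z_j/(1+\mu_jq_j)$. The product $(1-\delta_j)(1+\mu_jq_j)$ lies between $1$ and $\kappa q_j$. Condition on a regular $S_{(j)}$. By Lemma~\ref{lem:quadratic}, the variables $\kappa q_j$ and $\kappa^2\nu\|S_{(j)}z_j\|^2$ and their inverses are bounded in $L^8$. Hence
\begin{equation}\label{column}
\E\big[\|Sz_j\|^2\,\big|\,S_{(j)}\big]\ge\frac{c(1-\delta_j)^2}{\kappa^2\nu},\qquad
\E\big[\|Sz_j\|^4\,\big|\,S_{(j)}\big]\le\frac{C(1-\delta_j)^4}{\kappa^4\nu^2}.
\end{equation}

(i) Changing the sign of a column $z_j$ does not change $G$. So the cross terms vanish in the expansion
\[
\E\|Ty\|^2=\sigma^2\E\|T\|_F^2+\sum_j\mu_j\beta_j^2\,\E\|Tz_j\|^2 .
\]
Since $\tr S\le\tr S_{(j)}$, we get $\E\|Tz_j\|^2\ge c(1-\delta_j)^2/\nu$ from \eqref{column}. Conclude with \eqref{regular} and \eqref{ridgelower}.

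(ii) Let $\mathcal E_1$ be the event that $S$ is regular and that $S_{(j)}$ is regular whenever $\delta_j>1/2$. There are at most $2N$ such indices, because $\sum_j\delta_j\le N$. We claim that for every $j$,
\[
\E[\|Tz_j\|^4\mathbf 1_{\mathcal E_1}]\le C(1-\delta_j)^4/\nu^2 .
\]
For $\delta_j>1/2$, this follows from \eqref{column}. For the other indices, we must add the contribution of an irregular $S_{(j)}$. It is at most $N^{-20}\E\|z_j\|^4$, which is negligible.

The event $\mathcal E_1$ is invariant under sign changes of the columns. Averaging over these signs and over $\eps$ bounds $\|Ty\|^4$ by
\[
3\Big(\sigma^2\|T\|_F^2+\sum_j\mu_j\beta_j^2\|Tz_j\|^2\Big)^2 .
\]
On $\mathcal E_1$ we have $\|T\|_F^2\le\|T\|_{op}\le C/\nu$. Minkowski's inequality proves (ii).

(iii) Let $H=\{j:\mu_j>2N\kappa\}$. For $j\in H$ we have $\delta_j^2\ge1-1/N$, so $|H|\le N-\nu+1$. For $j\notin H$ we have $1-\delta_j\ge1/(3N)$. It follows that
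\[
\sum_{j\notin H}\mu_j\le3N^2\kappa,\qquad\sigma^2+\sum_{j\notin H}\mu_j\beta_j^2\le9N^2B,\qquad\sum_{j\in H}\frac{\beta_j^2}{\mu_j}\le\frac{4B}{\kappa^2}.
\]
Write $G=X_HX_H^T+G'$ and set $\bar\lambda=\kappa+\tr G'$. Then $\|\bar\lambda\|_{L^8}\le CN^3\kappa$. At least $\nu-1$ eigenvalues of $G$ are below $\bar\lambda$. Hence $\sr(T_{\bar\lambda})\ge(\nu-1)/4\ge\um$ and $\bar\lambda\tr S_{\bar\lambda}\ge1$. This gives $\Gamma\le N\|\bar\lambda S_{\bar\lambda}y\|^2$.

Let $a=X_H(X_H^TX_H)^{-1}\beta_H$, or $a=0$ if $H$ is empty. Then $X_H\beta_H=Ga-G'a$, so
\[
\|\bar\lambda S_{\bar\lambda}y\|\le\|y-X_H\beta_H\|+2\bar\lambda\|a\| .
\]
The entries of $y-X_H\beta_H$ are centered Gaussian with variance at most $9N^2B$. The variable $\|a\|^2$ is distributed as $(\sum_{j\in H}\beta_j^2/\mu_j)/\chi^2_{N-|H|+1}$. H\"older's inequality proves (iii).
\end{proof}

\subsection{Proofs of the theorems}

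\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
Combine Proposition~\ref{prop:fixed} with \eqref{scale}, and integrate over $(G,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R^*\ge\sigma^2$, a small $c_1$ forces $N$ to be large. In particular $C_4\um<N$. Also $T_0y\ne0$ almost surely, because $\sigma>0$. We will use that $\|T_\lambda\|_F^2$ is nonincreasing in $\lambda$. This follows by differentiation from $(\tr S_\lambda^2)^2\le\tr S_\lambda\,\tr S_\lambda^3$.

\emph{Step 1: locating the best parameter.} Let $\lambda_-=\inf\{\lambda>0:\nu_\lambda\ge C_4\um\}$. If $0<\lambda<\lambda_-$, then $\nu_{\lambda_-}=C_4\um$. By \eqref{ridgelower}, \eqref{regular} and Lemma~\ref{lem:regular},
\[
R_\lambda\ge\tfrac19N\sigma^2\,\E\|T_{\lambda_-}\|_F^2\ge c\,\sigma^2\sqrt{N/\log N}.
\]
For small $c_1$, this exceeds $2R^*$. Fix $\lambda>0$ with $R_\lambda\le2R^*$. Then $\nu_\lambda\ge C_4\um$, and Lemma~\ref{lem:moments} applies.

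\emph{Step 2: stable rank along the path.} Consider the event
\[
\mathcal E_2=\big\{\sr(T_{\lambda'})\|T_{\lambda'}\|_F^2\ge c\ \text{ for all }\lambda'\ge\lambda(\um)\big\}.
\]
We claim that $\Prob(\mathcal E_2)\ge1-N^{-19}$ for a suitable $c$. Starting from $\lambda_-$, mark the successive parameters at which $\nu$ doubles. There are at most $N$ marks, including $\lambda_-$. At each one, \eqref{regular} holds with probability at least $1-N^{-20}$. If $\lambda_-=0$, this follows at $\lambda_-$ by continuity and Fatou's lemma.

Suppose that \eqref{regular} holds at all marks, and use the monotonicity of both factors. Between two marks, the product is at least $c_0^2/2$. After the last mark, the stable rank is at least $c_0N/2$ and $\|T_{\lambda'}\|_F^2\ge1/N$. For $\lambda(\um)\le\lambda'<\lambda_-$, the product is at least $c_0/C_4$. This proves the claim.

\emph{Step 3: the noise.} Let $\mathcal E_3$ be the event that $F_j\ge\sigma^2\|T^j\|_F^2/4$ for all pilot filters. Given $X$, Anderson's inequality shows that the failure probability for each $j$ is largest when $X\beta=0$. In that case, Lemma~\ref{lem:quadratic} and Markov's inequality bound it by $2^{-\um/10}$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-N^{-18}$.

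\emph{Step 4: conclusion.} On $\mathcal E$ we have $\sr(T_\lambda)\ge c_0\nu\ge\um$, so $\Gamma\le\GCV(\lambda)$. The index of Proposition~\ref{prop:choice} satisfies
\[
\frac1{m_{j_*}}\le C\|T^{j_*}\|_F^2\le\frac{CF_{j_*}}{\sigma^2}\le\frac{C\,\Gamma}{N\sigma^2}\qquad\text{on }\mathcal E .
\]
On $\mathcal E^c$ we use only $m_{j_*}\ge\um$. That proposition and \eqref{scale} give
\[
R(\hat y)\le\E[\GCV(\lambda)\mathbf 1_{\mathcal E}]+\frac C{N\sigma^2}\E[\GCV(\lambda)^2\mathbf 1_{\mathcal E}]+2\,\E[\Gamma\mathbf 1_{\mathcal E^c}].
\]
On $\mathcal E$ we have $\|T_\lambda\|_{op}\le C/\nu$. By \eqref{ridgelower}, the first term is at most $(1+C/\nu)R_\lambda$. Lemma~\ref{lem:moments}(i) gives $1/\nu\le CR_\lambda/(N\sigma^2)$. By parts (i) and (ii) of that lemma, the second term is at most $CR_\lambda^2/(N\sigma^2)$. By parts (i) and (iii), the third is at most $CN^7B\,N^{-9}\le CR_\lambda/N$. Since $R_\lambda\ge\sigma^2$,
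\[
R(\hat y)\le R_\lambda+CR_\lambda^2/(N\sigma^2).
\]
Let $R_\lambda$ tend to $R^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $\sigma=1$. In this proof, all data matrices and vectors have $n$ rows. Let $k=2+\lceil n/\tau\rceil$, so that $3\le k\le\min(n-1,4n/\tau)$. Let $q=n-k$ and $p=q+1$. Take $\Sigma=\mathrm{diag}(L^2I_q,1)$, with $L$ chosen below. Letting $\lambda\to0$ shows that $R^*$ is at most the test error $(n-1)/(k-2)\le\tau$ of least squares, for every $\beta$.

Write the design as $(LZ,z)$ and $\beta=(b/L,\theta)$. Then $y=Zb+z\theta+\eps$, where $Z,z,\eps$ have independent standard Gaussian entries. Let $Z^+=(Z^TZ)^{-1}Z^T$. Let $z_\perp,y_\perp$ be the projections of $z,y$ onto the orthogonal complement of the range of $Z$, which has dimension $k$.

We use the following prior. Draw $b\sim N(0,vI_q)$. Independently, toss a fair coin $\iota$. If $\iota=0$, set $\theta=0$. If $\iota=1$, draw $\theta\sim N(0,1/k)$. Let $r$ be the Bayes risk for estimating $\theta$ from $(z_\perp,y_\perp)$, and let $r'$ be the Bayes risk when $\iota$ is also observed.

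\emph{The one-dimensional gap.} Given $\iota=1$, the posterior mean of $\theta$ is $\hat\theta_k$, where $\hat\theta_\lambda=z_\perp^Ty_\perp/(\|z_\perp\|^2+\lambda)$. Given $\iota=0$, it is $0$. Hence $r-r'=\E[\pi(1-\pi)\hat\theta_k^2]$, where $\pi$ is the posterior probability of $\iota=1$. With probability bounded below, $\|z_\perp\|^2/k\in[1/2,2]$ and $|z_\perp^Ty_\perp|/\|z_\perp\|\in[1,2]$. On this event, $\pi(1-\pi)\ge c$ and $\hat\theta_k^2\ge c/k$. Thus $r-r'\ge c/k$.

\emph{The ridge oracle.} For fixed $\lambda$ and $L\to\infty$, the ridge estimate of $(b,\theta)$ converges to $(Z^+(y-z\hat\theta_\lambda),\hat\theta_\lambda)$. The prior average of its test error also converges. Indeed, for $L\ge1$, the squared estimation error averaged over $\eps$ is at most
\[
\big(1+\lambda\|b\|^2+\lambda\theta^2\big)\tr\big[((Z,z)^T(Z,z))^{-1}\big],
\]
which is integrable because $k\ge3$.

In the limit, the error in $b$ is $Z^+\eps+Z^+z(\theta-\hat\theta_\lambda)$. Given $Z$, the vectors $Z^+\eps$ and $Z^+z$ are independent with law $N(0,(Z^TZ)^{-1})$. They are independent of $\theta-\hat\theta_\lambda$, whose law does not depend on $Z$. Also $\E\tr(Z^TZ)^{-1}=q/(k-1)$. So the limiting test error is
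\[
\frac{n-1}{k-1}\big(1+\E(\hat\theta_\lambda-\theta)^2\big).
\]
Use $\lambda=k$ when $\iota=1$, and an arbitrarily large $\lambda$ when $\iota=0$. For each fixed $v$, the prior average of $R^*$ then satisfies
\begin{equation}\label{oracle}
\limsup_{L\to\infty}\E[R^*]\le\frac{n-1}{k-1}(1+r').
\end{equation}

\emph{An arbitrary predictor.} Its average test error is at least one plus the Bayes risk for estimating $(b,\theta)$. This Bayes risk does not depend on $L$. The data are equivalent to $(Z,z,y_\perp,Z^+y)$, and $Z^+y=b+Z^+(z\theta+\eps)$. So estimating $(b,\theta)$ is the same as estimating
\[
U=\big(Z^+(z\theta+\eps),\,\theta\big).
\]
The law of $U$ is square integrable and does not depend on $v$.

As $v\to\infty$, replacing $Z^+y$ by an independent $N(0,vI_q)$ vector changes the joint law of $U$ and the data by $o(1)$ in total variation. The Bayes risk then changes by $o(1)$. This is clear for bounded $U$. The general case follows by truncation, because the square root of the Bayes risk is $1$-Lipschitz in $U$ for the $L^2$ norm.

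After the replacement, the independence properties above show that one plus the Bayes risk equals $\frac{n-1}{k-1}(1+r)$. Compare this with \eqref{oracle}, choosing first $v$ and then $L$ large. The average regret of every predictor is then at least
\[
\frac12\cdot\frac{n-1}{k-1}(r-r')\ge\frac{cn}{k^2}\ge\frac{c_2\tau^2}n. \qedhere
\]
\end{proof}

\end{document}
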